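# Distributed Nyström Kernel Learning with Communications: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Yin, Liu, Wang and Meng (2021) showed that distributed Nyström kernel ridge regression with $M$ rounds of communication attains the optimal learning rate on $p=\mathcal O((N\lambda)^{(M+1)/(M+2)})$ processors, where $N$ is the sample size and $\lambda$ is the regularization parameter. We give a short proof under the same assumptions. It compares every estimator with the interpolant of the target at the Nyström centers, and its only external tools are two general Bernstein inequalities. The proof also improves the exponent to $(2M+1)/(2M+2)$, up to a logarithm. Their result in probability without communication is the case $M=0$. Their result in expectation follows from the same lemmas when the noise is conditionally centered. The original proof uses this condition implicitly, and we show that it cannot be dropped.

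## 1. Introduction

Kernel ridge regression (KRR) is statistically optimal under standard conditions (Caponnetto & De Vito, 2007), but a direct solver takes cubic time. Two common remedies are Nyström subsampling (Rudi et al., 2015) and averaging over local processors (Zhang et al., 2015). Yin et al. (2021) analyze their combination, DKRR-NY, and a refinement that exchanges gradients, DKRR-NY-CM. Their main result, Theorem 3, says that communication preserves the optimal rate while allowing more processors.

This paper proves that theorem from three deterministic observations.

1. The interpolation residual of the target vanishes at the centers, which bounds it in one line.
2. Testing the normal equation against the error bounds the distance from any Nyström estimator to the interpolant.
3. The normalized local Hessians average exactly to the identity. The effect of communication then reduces to the scalar functions $1-t$ and $t+t^{-1}-2$.

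The same lemmas give the other two theorems of Yin et al. Their conjugate gradient corollaries, which add a solver error to those theorems, are not treated here.

Section 2 reviews earlier work. Sections 3 and 4 describe the estimators, and Section 5 states the results. The supplementary sections contain the proofs.

## 2. Related Work

**Nyström methods.** Rudi et al. (2015) obtained optimal rates on one processor. From them we take the idea of controlling the orthogonal complement of the Nyström space through concentration at the centers. Lemma 3 combines this with the duality argument of Aubin and Nitsche, in the form used for kernel interpolation by Schaback (1999). Lemma 4 is an energy estimate in the manner of Céa (1964). The Galerkin view of Nyström approximation also appears in Filipovic & Tissot-Daguette (2026).

**Distributed learning.** The bias–variance analysis of averaged KRR is due to Zhang et al. (2015). Lin et al. (2020) obtained the exponent $(M+1)/(M+2)$ for KRR with communications, and Yin et al. (2021) extended it to Nyström estimators. These two papers are the closest to ours. Li et al. (2023) study shared centers for targets that may lie outside the kernel space, and Meng et al. (2026) adapt the communication scheme to robust gradient descent.

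For quadratic objectives, the communication step is an instance of the DANE method of Shamir et al. (2014). Their Lemma 1 already shows that its contraction factor is quadratic in the discrepancy between the Hessians. Our improved exponent comes from using this cancellation with a relative discrepancy.

## 3. Background

Let $D=\{(x_i,y_i)\}_{i=1}^N$ be an i.i.d. sample from a distribution $\rho$ on $\mathbf X\times\mathbb R$. It is split by index into $D_1,\dots,D_p$, each of size $n=N/p$. Let $\mathcal H$ be a separable reproducing kernel Hilbert space with a measurable kernel satisfying $K(x,x)\le\kappa^2$. Write $K_x=K(x,\cdot)$ and
$$\mathcal E(f)=\mathbb E(f(x)-y)^2,\qquad \|f\|_\rho^2=\mathbb E f(x)^2,\qquad C=\mathbb E[K_x\otimes K_x].$$
For a sample $S$, let $C_S=\frac1{|S|}\sum_S K_x\otimes K_x$ and $\|f\|_S^2=\frac1{|S|}\sum_S f(x)^2$.

### 3.1. KRR with Nyström (KRR-NY)

Choose $m$ of the $N$ indices uniformly without replacement, independently of the data. The corresponding inputs $\tilde x_1,\dots,\tilde x_m$ are the centers, shared by all processors. They form an i.i.d. sample. Let $P_m$ be the orthogonal projection onto $\mathcal H_m=\operatorname{span}\{K_{\tilde x_1},\dots,K_{\tilde x_m}\}$.

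The Nyström estimator $f_S$ minimizes $\frac1{|S|}\sum_S(f(x)-y)^2+\lambda\|f\|_{\mathcal H}^2$ over $\mathcal H_m$. Regard $A_S=P_mC_SP_m+\lambda I$ as an operator on $\mathcal H_m$. The normal equation is
$$A_Sf_S=\frac1{|S|}\sum_S y\,P_mK_x. \tag{1}$$

### 3.2. Distributed KRR with Nyström (DKRR-NY)

Abbreviate $f_j=f_{D_j}$ and $A_j=A_{D_j}$. DKRR-NY returns
$$\bar f^0=\frac1p\sum_{j=1}^p f_j. \tag{2}$$

## 4. DKRR-NY with Communications (DKRR-NY-CM)

### 4.1. The Iteration

The half gradient of the global objective at $f\in\mathcal H_m$ is $A_D(f-f_D)$. The processors obtain it by averaging their local half gradients. Each applies its own inverse Hessian, and the resulting steps are averaged:
$$\bar f^l=\bar f^{l-1}-\frac1p\sum_{j=1}^pA_j^{-1}A_D(\bar f^{l-1}-f_D),\qquad l=1,\dots,M. \tag{3}$$
This is the algorithm defined by Eqs. (16)–(19) of Yin et al. (2021).

### 4.2. An Exact Error Formula

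Put $T_j=A_D^{-1}A_j$. Both $A_D$ and the right side of (1) for $D$ are averages of their local versions. Hence
$$\frac1p\sum_jT_j=I,\qquad \frac1p\sum_jT_jf_j=f_D. \tag{4}$$
It follows that $\bar f^0-f_D=\frac1p\sum_j(I-T_j)(f_j-g)$ for every $g\in\mathcal H_m$. By (3) and (4), each round multiplies the difference from $f_D$ by
$$I-\frac1p\sum_jT_j^{-1}=-\frac1p\sum_j(T_j+T_j^{-1}-2I).$$
Therefore
$$\bar f^M-f_D=\Big(-\frac1p\sum_j(T_j+T_j^{-1}-2I)\Big)^{M}\,\frac1p\sum_j(I-T_j)(f_j-g). \tag{5}$$
If each $T_j$ is within $\varepsilon$ of $I$, averaging gains a factor of order $\varepsilon$, and each round gains a factor of order $\varepsilon^2$.

## 5. Theoretical Analysis

### 5.1. Basic Assumptions

We use the four assumptions of Yin et al. (2021).

**Assumption 1.** *The risk $\mathcal E$ has a minimizer $f_{\mathcal H}$ in $\mathcal H$.*

**Assumption 2.** *For some $b,\sigma>0$, the residual $z=y-f_{\mathcal H}(x)$ satisfies $\mathbb E[|z|^q\mid x]\le\frac12q!\,b^{q-2}\sigma^2$ almost surely, for all integers $q\ge2$.*

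**Assumption 3.** *For some $Q>0$ and $\gamma\in(0,1]$, and all $\lambda>0$,*
$$\mathcal N(\lambda):=\mathbb E\langle K_x,(C+\lambda I)^{-1}K_x\rangle_{\mathcal H}\le Q\lambda^{-\gamma}.$$

**Assumption 4.** *For some $r\in[1/2,1]$, $f_{\mathcal H}=C^{r-1/2}w$ with $\|w\|_{\mathcal H}\le R$.*

Yin et al. state Assumption 4 with an exponent $s\ge0$ and set $r=1/2+\min(s,1/2)$. For $s>1/2$, their version implies ours after multiplying $R$ by $\kappa^{2s-1}$.

Throughout, $N\ge2$ and $\lambda=\Theta(N^{-1/(2r+\gamma)})$, the order used in their proofs. Thus
$$\lambda^{2r}=\Theta\big(N^{-\frac{2r}{2r+\gamma}}\big)\ \text{ is the optimal rate,}\qquad N\lambda=\Theta\big(N^{\frac{2r+\gamma-1}{2r+\gamma}}\big).$$
The symbol $\lesssim$ hides a constant depending only on $\kappa,b,\sigma,Q,R,r,\gamma$ and the constants in the choice of $\lambda$. Yin et al. suppress logarithms in their rates (see their footnote 1). We display them.

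### 5.2. Optimal Learning Rate for DKRR-NY in Expectation

**Theorem 1.** *Suppose Assumptions 1–4 hold and $\mathbb E[z\mid x]=0$. Put $\tau=1+p\log N/(N\lambda)$. For all $p$ and $m$,*
$$\mathbb E[\mathcal E(\bar f^0)]-\mathcal E(f_{\mathcal H})\lesssim\tau^2\Big(\tau\lambda+\frac{\log N}{m}\Big)^{2r}. \tag{6}$$

*Proof.* See Section B. $\square$

For $p=\mathcal O(N\lambda)$ and $m=\Omega(1/\lambda)$, this is the optimal rate up to a factor $\log^4N$, as asserted in Theorem 1 of Yin et al. No logarithm remains if $p=\mathcal O(N\lambda/\log N)$ and $m=\Omega(\lambda^{-1}\log N)$.

The condition $\mathbb E[z\mid x]=0$ is not listed in their statement. It enters in the last step of their Eq. (27), where the mean of a local estimator is replaced by the mean of its noise-free version. Without it, the conclusion can fail.

**Proposition 1.** *There is a problem satisfying Assumptions 1–4 with $r=\gamma=1$ for which the following holds. Let $N=8^k$, $\lambda=N^{-1/3}$, $p=N\lambda$ and $m\lambda\to\infty$. Then $\|\bar f^0-f_{\mathcal H}\|_\rho^2\ge N^{-1/3}/40$ with probability tending to one as $k\to\infty$. The optimal rate is $N^{-2/3}$.*

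*Proof.* See Section D. $\square$

The next two theorems do not require centered noise.

### 5.3. Optimal Learning Rate for DKRR-NY in Probability

For $\delta\in(0,1]$, put $L=\log(20N^2/\delta)$.

**Theorem 2.** *Suppose Assumptions 1–4 hold, $p=\mathcal O(\sqrt{N\lambda})$ and $m=\Omega(1/\lambda)$. For each $\delta$ and all sufficiently large $N$, with probability at least $1-\delta$,*
$$\|\bar f^0-f_{\mathcal H}\|_\rho^2=\mathcal O\big(N^{-\frac{2r}{2r+\gamma}}L^2\big).$$

*Proof.* This is the case $M=0$ of (7) below; see Section C. $\square$

### 5.4. Optimal Learning Rate for DKRR-NY-CM in Probability

**Theorem 3.** *Suppose Assumptions 1–4 hold and $\theta:=27\kappa^2pL/(N\lambda)\le1$. With probability at least $1-\delta$, simultaneously for all $M\ge0$,*
$$\|\bar f^M-f_{\mathcal H}\|_\rho^2\lesssim\lambda^{2r}\Big(\log\frac8\delta+pL\,\theta^{2M+1}\Big)+\Big(\frac Lm\Big)^{2r}. \tag{7}$$
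*In particular, the error is $\mathcal O\big(N^{-\frac{2r}{2r+\gamma}}\log\frac8\delta\big)$ whenever $N\lambda\ge1$, $m=\Omega(L/\lambda)$ and*
$$27\kappa^2pL\le(N\lambda)^{\frac{2M+1}{2M+2}}. \tag{8}$$
*For fixed $\delta$ and $M\ge1$, condition (8) holds for all sufficiently large $N$ if*
$$p=\mathcal O\Big(N^{\frac{(2r+\gamma-1)(M+1)}{(2r+\gamma)(M+2)}}\Big). \tag{9}$$

*Proof.* See Section C. $\square$

The range (9) is that of Theorem 3 of Yin et al. Their proof takes $m\ge\frac{5\kappa^2}{\lambda}\log\frac{8\kappa^2}{\lambda\delta}$, which is $\Omega(L/\lambda)$. If only $m=\Omega(1/\lambda)$ is assumed, (7) gives the same rate up to a factor $L^{2r}$.

### 5.5. Compared with the Related Work

*Table 1. Number of processors allowed at the optimal rate, omitting logarithms.*

| Estimator | Type | Yin et al. (2021) | This paper |
|---|---|---|---|
| DKRR-NY | In expectation, centered noise | $N\lambda$ | $N\lambda$ |
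| DKRR-NY | In probability | $(N\lambda)^{1/2}$ | $(N\lambda)^{1/2}$ |
| DKRR-NY-CM | In probability | $(N\lambda)^{\frac{M+1}{M+2}}$ | $(N\lambda)^{\frac{2M+1}{2M+2}}$ |

By the last row, $M$ rounds suffice where the earlier bound asks for $2M$.

The original proof of Theorem 3 draws on nine lemmas (2, 4–6, 9–12 and 14 of that paper) and on several estimates imported from Rudi et al. (2015). Both proofs rely on operator and vector concentration. The simplification is in the deterministic part.

- **Approximation.** The original proof bounds a noise-free Nyström estimator through products of fractional operator powers and the Cordes inequality. Lemma 3 replaces this with one chain of inequalities for the interpolant.
- **Estimation.** Lemma 4 treats noise, regularization and subsampling together. It serves both the local estimators and the global one.
- **Communication.** Formula (5) and a bound on eigenvalues replace the two resolvent expansions around the population covariance.

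## 6. Conclusions

The optimal rate for DKRR-NY-CM follows from an interpolation bound, an energy estimate and formula (5). This argument allows more processors than the original one and also covers plain averaging. In expectation, plain averaging tolerates about $N\lambda$ processors when the noise is conditionally centered, and it can fail at that scale otherwise.

## References

- Caponnetto, A. and De Vito, E. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7(3):331–368, 2007.
- Céa, J. Approximation variationnelle des problèmes aux limites. *Annales de l'Institut Fourier*, 14(2):345–444, 1964.
- Filipovic, D. and Tissot-Daguette, V. A kernel framework for linear operator equations. arXiv:2611.31626, 2026.
- Li, J., Liu, Y., and Wang, W. Optimal convergence rates for distributed Nyström approximation. *JMLR*, 24(141):1–39, 2023.
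- Lin, S.-B., Wang, D., and Zhou, D.-X. Distributed kernel ridge regression with communications. *JMLR*, 21(93):1–38, 2020.
- Meng, J.-Y., Mao, Y., and Guo, Z.-C. Generalization analysis of distributed kernel-based robust gradient descent algorithms. arXiv:2609.11712, 2026.
- Minsker, S. On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics & Probability Letters*, 127:111–119, 2017. Numbering follows arXiv:1112.5448.
- Pinelis, I. F. and Sakhanenko, A. I. Remarks on inequalities for large deviation probabilities. *Theory of Probability and Its Applications*, 30(1):143–148, 1986.
- Rudi, A., Camoriano, R., and Rosasco, L. Less is more: Nyström computational regularization. In *NIPS*, pp. 1657–1665, 2015.
- Schaback, R. Improved error bounds for scattered data interpolation by radial basis functions. *Mathematics of Computation*, 68:201–216, 1999.
- Shamir, O., Srebro, N., and Zhang, T. Communication-efficient distributed optimization using an approximate Newton-type method. In *ICML*, 2014.
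- Tepavčević, P., Jakovetić, D., and Savić, M. One-shot distributed learning via weighted averaging with server-side information. arXiv:2611.04700, 2026.
- Yin, R., Liu, Y., Wang, W., and Meng, D. Distributed Nyström kernel learning with communications. In *ICML*, PMLR 139:12019–12028, 2021.
- Zhang, Y., Duchi, J., and Wainwright, M. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. *JMLR*, 16:3299–3340, 2015.

# SUPPLEMENTARY

## A. Notations and Preliminaries

For a number $\mu>0$, put $C_\mu=C+\mu I$ and
$$\|f\|_\mu^2=\|f\|_\rho^2+\mu\|f\|_{\mathcal H}^2=\|C_\mu^{1/2}f\|_{\mathcal H}^2.$$
This norm increases with $\mu$. Since $t^{2r-1}\le(t+\mu)^{2r-1}\le\mu^{2r-2}(t+\mu)$ for $t\ge0$, Assumption 4 gives
$$|\langle f_{\mathcal H},f\rangle_{\mathcal H}|\le R\|C^{r-1/2}f\|_{\mathcal H}\le R\mu^{r-1}\|f\|_\mu. \tag{10}$$
The optimality of $f_{\mathcal H}$ gives $\mathbb E[zK_x]=0$. Hence $\mathcal E(f)-\mathcal E(f_{\mathcal H})=\|f-f_{\mathcal H}\|_\rho^2$ for $f\in\mathcal H$.

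Call a sample $S$ **$(\varepsilon,\mu)$-accurate** if
$$\big|\|f\|_S^2-\|f\|_\rho^2\big|\le\varepsilon\|f\|_\mu^2\quad\text{for all }f\in\mathcal H.$$
This property is uniform over $\mathcal H$, so we will not need the centers to be independent of the local samples. Define also
$$a_S(u,v)=\langle(C_S+\lambda I)u,v\rangle_{\mathcal H},\qquad \zeta_S=\Big\|\frac1{|S|}\sum_S z\,C_\lambda^{-1/2}K_x\Big\|_{\mathcal H}.$$
By Cauchy–Schwarz, $\big|\frac1{|S|}\sum_S z\,v(x)\big|\le\zeta_S\|v\|_\lambda$ for all $v\in\mathcal H$.

We use two published inequalities, both on a separable Hilbert space.

**Proposition 2** (Minsker, 2017, Theorem 3.1 in the trace form (3.9), and Section 3.2). *Let $X_1,\dots,X_k$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators with $\|X_1\|\le U$ and $\|\mathbb EX_1^2\|\le V$. If $\varepsilon>0$ and $k\varepsilon^2\ge V+U\varepsilon/3$, then*
$$\mathbb P\Big(\Big\|\frac1k\sum_iX_i\Big\|>\varepsilon\Big)\le14\,\frac{\operatorname{Tr}\mathbb EX_1^2}{V}\exp\Big(-\frac{k\varepsilon^2}{2V+2U\varepsilon/3}\Big).$$

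**Proposition 3** (Pinelis & Sakhanenko, 1986). *Let $\xi_1,\dots,\xi_k$ be i.i.d. centered vectors with $\mathbb E\|\xi_1\|^q\le\frac12q!\,VB^{q-2}$ for all integers $q\ge2$. For $t>0$, with probability at least $1-2e^{-t}$,*
$$\Big\|\frac1k\sum_i\xi_i\Big\|\le\sqrt{\frac{2Vt}k}+\frac{2Bt}k.$$

In the next two lemmas, which are standard consequences, $S$ is an i.i.d. sample of size $k\le N$.

**Lemma 1.** *If $0<\varepsilon\le1$ and $k\mu\varepsilon^2\ge3\kappa^2L$, then $S$ is $(\varepsilon,\mu)$-accurate with probability at least $1-\delta/(4N)$.*

*Proof.* Put $v=C_\mu^{-1/2}K_x$, $X=v\otimes v-\mathbb E[v\otimes v]$ and $U=\kappa^2/\mu$. Accuracy means that the sample mean of $X$ has norm at most $\varepsilon$.

We have $\|v\|^2\le U$, $\mathbb E[v\otimes v]\preceq I$ and $\mathbb EX^2\preceq\mathbb E[\|v\|^2v\otimes v]$. Hence $\|X\|\le U$, $\|\mathbb EX^2\|\le U$ and $\operatorname{Tr}\mathbb EX^2\le U^2$. The hypothesis reads $k\varepsilon^2\ge3UL$, which also gives $U\le N/3$. Proposition 2 with $V=U$ bounds the failure probability by $14Ue^{-L}\le5Ne^{-L}=\delta/(4N)$. $\square$

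**Lemma 2.** *We have $\mathbb E\zeta_S^2\lesssim\lambda^{2r}N/k$. If $0<t\le k\lambda/\kappa^2$, then $\zeta_S^2\lesssim t\lambda^{2r}N/k$ with probability at least $1-2e^{-t}$.*

*Proof.* The vector $\xi=zC_\lambda^{-1/2}K_x$ is centered. By Assumptions 2 and 3, it satisfies the hypothesis of Proposition 3 with $V=\sigma^2Q\lambda^{-\gamma}$ and $B=b\kappa/\sqrt\lambda$. In particular, $\mathbb E\zeta_S^2\le V/k$. The restriction on $t$ gives $Bt/k\le b\sqrt{t/k}$. Both claims now follow from $1\lesssim\lambda^{-\gamma}\lesssim N\lambda^{2r}$. $\square$

## B. Proof of Theorem 1

### B.1. Error Decomposition for One Processor

Let $g=P_mf_{\mathcal H}$ and $h=f_{\mathcal H}-g$. Since $h\perp K_{\tilde x_i}$, the function $h$ vanishes at every center. The following two lemmas are deterministic, and Section C uses them too.

**Lemma 3** (Interpolation Error). *If the centers are $(\frac12,\mu)$-accurate, then $\|h\|_\mu\le2R\mu^r$.*

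*Proof.* As $h$ vanishes at the centers, accuracy gives $\|h\|_\rho^2\le\frac12\|h\|_\mu^2$. Using $h\perp g$ and (10),
$$\|h\|_\mu^2\le2\mu\|h\|_{\mathcal H}^2=2\mu\langle f_{\mathcal H},h\rangle_{\mathcal H}\le2R\mu^r\|h\|_\mu.\qquad\square$$

**Lemma 4** (Estimation Error). *Let $\lambda\le\nu\le\mu$. If the centers are $(\frac12,\mu)$-accurate and $S$ is $(\frac12,\nu)$-accurate, then*
$$\|f_S-g\|_\nu\le\frac\nu\lambda\,(2\zeta_S+8R\mu^r).$$

*Proof.* Accuracy of $S$ and $\lambda\le\nu$ give
$$\frac{\lambda}{2\nu}\|f\|_\nu^2\le a_S(f,f)\le\frac32\|f\|_\nu^2\qquad(f\in\mathcal H). \tag{11}$$
Take the inner product of (1) with $v=f_S-g\in\mathcal H_m$, substitute $y=f_{\mathcal H}(x)+z$, and subtract $a_S(g,v)$. The result is
$$a_S(v,v)=\frac1{|S|}\sum_S z\,v(x)+a_S(h,v)-\lambda\langle f_{\mathcal H},v\rangle_{\mathcal H}.$$
The first term is at most $\zeta_S\|v\|_\nu$. The second is at most $3R\mu^r\|v\|_\nu$, by Cauchy–Schwarz, (11) and Lemma 3. The third is at most $R\lambda\nu^{r-1}\|v\|_\nu\le R\mu^r\|v\|_\nu$, by (10). The lower bound in (11) now gives the claim. $\square$

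### B.2. Proof of Theorem 1

Take $\delta=N^{-2}$, so that $L\lesssim\log N$. Put
$$\nu=\max(\lambda,12\kappa^2L/n),\qquad\mu=\max(\nu,12\kappa^2L/m).$$
Let $G$ be the event that every $D_j$ is $(\frac12,\nu)$-accurate and the centers are $(\frac12,\mu)$-accurate. By Lemma 1, $\mathbb P(G^c)\le N^{-2}$.

Let $\mathbb E'$ denote expectation conditional on the inputs and the indices of the centers. These determine $G$ and $g$. Conditionally on them, the $f_j$ are independent. Since $f_j$ is linear in the labels and $\mathbb E[z\mid x]=0$, its mean $\mathbb E'f_j$ is the local estimator computed with all $z_i=0$.

On $G$, Lemma 4 therefore applies both to $f_j$ and, with zero noise term, to $\mathbb E'f_j$. Bounding each variance by the second moment about $g$, we get
$$\mathbb E'\|\bar f^0-g\|_\rho^2\le\max_j\|\mathbb E'f_j-g\|_\rho^2+\frac1{p^2}\sum_j\mathbb E'\|f_j-g\|_\rho^2\lesssim\frac{\nu^2}{\lambda^2}\Big(\mu^{2r}+\frac1{p^2}\sum_j\mathbb E'\zeta_{D_j}^2\Big).$$
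Lemma 2 gives $\mathbb E\zeta_{D_j}^2\lesssim p\lambda^{2r}$. Together with Lemma 3, this yields
$$\mathbb E\big[\mathbf 1_G\|\bar f^0-f_{\mathcal H}\|_\rho^2\big]\lesssim(\nu/\lambda)^2\mu^{2r}.$$

To handle $G^c$, compare the local objective at $f_j$ and at $0$. This gives $\lambda\|f_j\|_{\mathcal H}^2\le\frac1n\sum_{D_j}y^2$. Since $\mathbb E[y^2\mid x]\lesssim1$ and $\|\cdot\|_\rho\le\kappa\|\cdot\|_{\mathcal H}$, we have $\mathbb E'\|\bar f^0-f_{\mathcal H}\|_\rho^2\lesssim1/\lambda$. The contribution of $G^c$ is thus $\lesssim N^{-2}/\lambda\lesssim\lambda^{2r}$.

Finally, $\nu\lesssim\tau\lambda$ and $\mu\lesssim\tau\lambda+(\log N)/m$, which proves (6). $\square$

## C. Proof of Theorems 2 and 3

### C.1. Error Decomposition for DKRR-NY-CM

**Lemma 5** (Communication Error). *If every $D_j$ is $(\varepsilon,\lambda)$-accurate and $\varepsilon\le1/3$, then for all $M\ge0$,*
$$\|\bar f^M-f_D\|_\lambda\le\sqrt2\,(3\varepsilon)^{2M+1}\max_j\|f_j-g\|_\lambda.$$

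*Proof.* Give $\mathcal H_m$ the inner product $a_D$. Since $a_D(T_ju,v)=a_{D_j}(u,v)$, each $T_j$ is self-adjoint.

Both $a_{D_j}(u,u)$ and its average $a_D(u,u)$ lie between $(1-\varepsilon)\|u\|_\lambda^2$ and $(1+\varepsilon)\|u\|_\lambda^2$. So every eigenvalue $t$ of $T_j$ lies in $[1/q,q]$, where $q=\frac{1+\varepsilon}{1-\varepsilon}\le1+3\varepsilon\le2$. Therefore
$$|1-t|\le3\varepsilon,\qquad 0\le t+t^{-1}-2\le\frac{(q-1)^2}{q}\le(3\varepsilon)^2.$$
Insert these bounds in (5). Returning from the $a_D$-norm to $\|\cdot\|_\lambda$ costs a factor $\sqrt q\le\sqrt2$. $\square$

### C.2. Proof of Theorem 3

Put $\varepsilon=\sqrt\theta/3\le1/3$ and $\mu=\max(\lambda,12\kappa^2L/m)$. Then $n\lambda\varepsilon^2=3\kappa^2L$ and $\log(8/\delta)\le L\le n\lambda/\kappa^2$. By Lemmas 1 and 2, the following hold together:

- every $D_j$, and hence $D$, is $(\varepsilon,\lambda)$-accurate, and the centers are $(\frac12,\mu)$-accurate;
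- $\zeta_D^2\lesssim\lambda^{2r}\log(8/\delta)$ and $\max_j\zeta_{D_j}^2\lesssim\lambda^{2r}pL$.

The total failure probability is at most $(p+1)\frac{\delta}{4N}+\frac\delta4+2pe^{-L}\le\delta$.

Apply Lemma 5, Lemma 4 with $\nu=\lambda$, and Lemma 3:
$$\begin{aligned}
\|\bar f^M-f_{\mathcal H}\|_\rho&\le\|\bar f^M-f_D\|_\lambda+\|f_D-g\|_\lambda+\|h\|_\mu\\
&\le\sqrt2\,\theta^{M+1/2}\Big(2\max_j\zeta_{D_j}+8R\mu^r\Big)+2\zeta_D+10R\mu^r.
\end{aligned}$$
Squaring, and using $\theta\le1$ and $\mu^{2r}\lesssim\lambda^{2r}+(L/m)^{2r}$, proves (7).

If $N\lambda\ge1$ and (8) holds, then $\theta\le1$ and
$$27\kappa^2pL\,\theta^{2M+1}=\frac{(27\kappa^2pL)^{2M+2}}{(N\lambda)^{2M+1}}\le1.$$
This gives the second claim. For the last claim, note that $\frac{M+1}{M+2}<\frac{2M+1}{2M+2}$ when $M\ge1$, and that $N\lambda$ grows as a positive power of $N$. Hence (9) implies (8) for large $N$. $\square$

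### C.3. Proof of Theorem 2

If $p=\mathcal O(\sqrt{N\lambda})$, then $\theta\to0$ and $pL\theta=\mathcal O(L^2)$. If $m=\Omega(1/\lambda)$, then $(L/m)^{2r}=\mathcal O(\lambda^{2r}L^2)$. Apply (7) with $M=0$. $\square$

## D. Proof of Proposition 1

It is well known that averaging does not remove local bias (Shamir et al., 2014, Theorem 1). Tepavčević et al. (2026) illustrate this with a scalar least squares problem on the inputs $1$ and $2$. We place a problem of that kind at every scale.

Let $\mathbf X=\{1,2,\dots\}\times\{1,2\}$, and give the point $(i,a)$ probability $2^{-i-1}$. Call $i$ its block. Set $y=2$ if $a=1$ and $y=-1$ if $a=2$. Take $K((i,a),(i',a'))=aa'\mathbf 1_{i=i'}$. Then $\mathcal H$ consists of the functions $f(i,a)=aw_i$ with $w\in\ell^2$, and
$$\|f\|_{\mathcal H}^2=\sum_iw_i^2,\qquad\|f\|_\rho^2=\frac52\sum_i2^{-i}w_i^2.$$
Since $\mathbb E[yf(x)]=0$ for all $f\in\mathcal H$, we have $f_{\mathcal H}=0$. Assumptions 1–4 hold with $\kappa=b=\sigma=2$, $Q=4$ and $R=r=\gamma=1$.

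Here $n=2^k$, $p=n^2$ and $\lambda=1/n$. Block $k$ has probability $1/n$, so it contains a center with probability $1-(1-1/n)^m\to1$.

Let $U_j$ and $V_j$ count the occurrences of $(k,1)$ and $(k,2)$ in $D_j$. The local objective separates over blocks. When block $k$ contains a center, the $k$-th coordinate of $f_j$ minimizes $U_j(w-2)^2+V_j(2w+1)^2+w^2$. It therefore equals
$$W_j=\frac{2(U_j-V_j)}{U_j+4V_j+1}.$$
The variables $W_j$ are i.i.d. and satisfy $|W_j|\le2$. The law of $(U_j,V_j)$ is symmetric, so
$$\mathbb EW_j=\mathbb E\frac{3(U_j-V_j)^2}{(U_j+4V_j+1)(4U_j+V_j+1)}\ge\frac3{10}\,\mathbb P(U_j+V_j=1)=\frac3{10}\Big(1-\frac1n\Big)^{n-1}\ge\frac3{10e}.$$
Since $3/(10e)>1/10$, Chebyshev's inequality gives $\frac1p\sum_jW_j\ge\frac1{10}$ with probability tending to one. When this holds and block $k$ contains a center,
$$\|\bar f^0-f_{\mathcal H}\|_\rho^2\ge\frac5{2n}\cdot\frac1{100}=\frac{N^{-1/3}}{40}.\qquad\square$$
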